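\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage[ruled]{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathfrak{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}

\title{The Minimax Population Risk of Locally Private\\ and Byzantine-Robust Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

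\begin{document}
\maketitle

\begin{abstract}
Local differential privacy and Byzantine robustness have been shown to conflict, first in optimization error and recently in the stability of robust gradient descent. Their joint cost in population risk, for the best possible algorithm, has remained open. We determine it for convex Lipschitz losses. Suppose that $n$ participants hold $m$ samples each, that a fraction $\alpha$ of them are Byzantine, and that the heterogeneity is $G$. In dimension $d$ and at concentrated privacy level $\eps$, the minimax excess risk is the smaller of $1$ and
\[
\frac1{\sqrt{nm}}+\frac{\sqrt d}{\eps m\sqrt n}+\frac{\alpha}{\sqrt m}+\min\{\sqrt\alpha\,G,\alpha\}+\frac{\alpha}{\eps m},
\]
up to a factor $O(\sqrt{\log(1/\alpha)})$. This holds for $\alpha$ bounded away from $1/2$ and $m\gtrsim 1+\log\log(1/\alpha)$. It needs no smoothness and covers fully interactive algorithms. Only the last term couples privacy with robustness, and it is dominated as soon as $\eps\ge m^{-1/2}$. It is also linear in $\alpha$, whereas the privacy--robustness--utility trilemma suggests $\sqrt\alpha$. The upper bound comes from an algorithm that uses no aggregation rule and queries each participant at its own point.
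\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a server trains a model on data that stay with many participants. Neither side can fully trust the other. The participants protect their records by randomizing what they send, as formalized by local differential privacy (LDP). The server has to tolerate Byzantine participants, who may send anything. The noise that hides a record can also hide an attack, so the two protections may cost more together than apart. The cost that matters in the end is the loss of the model on new data, its population risk.

\medskip\noindent\textbf{Related work.}
Consider $n$ participants with $m$ samples each, of whom $f=\alpha n$ are Byzantine, and a model of dimension $d$. Without attackers, the optimal excess population risk of convex learning under record-level LDP is $1/\sqrt{nm}+\sqrt d/(\eps m\sqrt n)$, up to logarithms \cite{lowy,gao,reshef}. Without privacy, attackers force an error $\alpha/\sqrt m$ \cite{yin}, for which upper bounds are known under smoothness \cite{alistarh,yin,zhu}. They also force an error $\sqrt\alpha\,G$ when the honest distributions differ by $G$ \cite{karimireddy}.

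Allouah et al.\ \cite{trilemma} studied both constraints together for the \emph{empirical} risk of smooth strongly convex losses. Their trilemma gives, up to logarithms, the optimization error
\begin{equation}\label{eq:trilemma}
\frac{d}{\eps^2m^2n}+\frac{\alpha}{\eps^2m^2}+\alpha G^2 ,
\end{equation}
in which the middle term is the price of the combination. Later work weakens the assumptions on the gradients \cite{islamov}, or changes the trust model \cite{caf,xiang}. For estimation with one sample and one message per participant, Cheu, Smith and Ullman \cite{cheu} showed that manipulated messages cause an error of order $\alpha/\eps$. Minimax rates for contaminated data, in contrast, have been found to contain no such interaction \cite{li,ng}.

Boudou, Le Bars, Gupta and Bellet \cite{source}, building on \cite{boudou}, asked whether the trilemma carries over to generalization. They analyzed the uniform stability of \texttt{Safe-DGD}, which is noisy gradient descent with robust aggregation. They found that its stability first deteriorates and then improves as the noise grows, because attackers can run a membership inference attack and then steer the model according to its outcome. Their bounds concern one algorithm, and their robustness term does not decrease with $m$. This leaves the underlying question open: \emph{what is the smallest population risk that a private and robust algorithm can achieve, and when do the two requirements interact?}

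\medskip\noindent\textbf{Contributions.}
We answer this question for convex and for strongly convex losses. Our upper and lower bounds (Theorems~\ref{th:upper} and~\ref{th:lower}) match in $n$, $m$, $d$, $f$, $\eps$ and $G$ simultaneously. The gap is a factor $O(\sqrt{\log(n/f)})$ in the convex case, and its square in the strongly convex case. There are two regimes.
\textbf{(i) Additive regime.} If $\eps\ge m^{-1/2}$ or $f\le\sqrt{nd}$, the optimal risk is, up to this factor, the cost of privacy alone plus the cost of robustness alone. This includes every constant privacy level.
\textbf{(ii) Interacting regime.} Otherwise the unavoidable joint cost $\alpha/(\eps m)$ can dominate. Its square is smaller than the middle term of~\eqref{eq:trilemma} by a factor $\alpha$.

The same method lowers the middle term of~\eqref{eq:trilemma} for the optimization error itself (Theorem~\ref{th:erm}). Our main algorithm exchanges polynomially many messages, but its server takes time exponential in $d$. When a constant fraction of the participants are Byzantine, a second algorithm is optimal up to constants with a polynomial-time server and $\lceil\log_2\log_2m\rceil$ rounds (Theorem~\ref{th:fast}).

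\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Problem setting.}
An unknown set $\cH\subset[n]$ of size $n-f$, fixed in advance, contains the honest participants. Participant $i\in\cH$ holds $m$ samples from a distribution $p_i$, and all samples are independent. The parameter set $\Theta\subset\R^d$ is compact and convex, with diameter at most $D$. Each loss $\ell(\cdot;z)$ is convex and differentiable, and $\|\nabla\ell(\theta;z)\|\le C$ on $\Theta$, in Euclidean norm. We assume no bound on smoothness.

Let $R_i(\theta)=\E_{z\sim p_i}\ell(\theta;z)$, assumed finite, and let $\widehat R_i$ be its empirical version. Their averages over $\cH$ are $R_\cH$ and $\widehat R_\cH$. Let $\theta^\star$ minimize $R_\cH$ on $\Theta$. The \emph{excess risk} of an output $\hat\theta\in\Theta$ is $\E R_\cH(\hat\theta)-R_\cH(\theta^\star)$. Heterogeneity is measured as usual:
\begin{equation}\label{eq:het}
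\frac1{|\cH|}\sum_{i\in\cH}\|\nabla R_i(\theta)-\nabla R_\cH(\theta)\|^2\le G^2\qquad\text{for all }\theta\in\Theta .
\end{equation}
This always holds with $G=C$, and it holds with $G=0$ for identical distributions. Algorithms know $\Theta$, $\ell$ and the numerical parameters. We write
\[
\alpha=f/n,\qquad \Lambda=\ln(en/f).
\]
All upper bounds assume $1\le f\le n/(2+\nu)$ for a fixed $\nu\in(0,1]$. The symbol $\lesssim$ hides factors that depend only on $\nu$.

\medskip\noindent\textbf{Interaction and attacks.}
An algorithm runs for a bounded number of steps. In each step the server chooses a participant, sends a query and receives a reply. Synchronous rounds are a special case. Messages belong to countable sets, so our algorithms round their replies to a grid. An honest participant answers by running a randomized program on its own dataset. The Byzantine participants collude and reply arbitrarily. They know $\cH$, the distributions $p_i$ and the algorithm. As in \cite{source}, they also see every message sent so far, and this is their only access to the honest samples. Attacks based on membership inference are therefore allowed.

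\medskip\noindent\textbf{Differential privacy.}
Two datasets are neighbors if they differ in one sample.

\begin{definition}\label{def:dp}
Fix a participant, any strategy for querying it, and two neighboring datasets. Let $P$ and $Q$ be the two resulting laws of the conversation. An algorithm is $(\eps,\delta)$-LDP if $P(O)\le e^\eps Q(O)+\delta$ for all such $P,Q$ and all events $O$. It is $\eps$-LCDP (locally concentrated private) if, for all such $P,Q$ and all $a>1$, the R\'enyi divergence satisfies $D_a(P\|Q)\le a\eps^2/2$.
\end{definition}

The guarantee is thus required whatever the server asks, as is the case for \texttt{Safe-DGD}. The second notion is $(\eps^2/2)$-zCDP, and we use the following facts about it \cite{bun}. Adding $\mathcal N(0,\sigma^2I_d)$ to a statistic of sensitivity $\Delta$ gives level $\eps=\Delta/\sigma$. The squares of the levels add under adaptive composition. Level $\eps$ implies $\mathrm{KL}(P\|Q)\le\eps^2/2$. Finally, for $\eps\le1$ and $0<\delta\le1/e$, level $\eps/(2\sqrt{\ln(1/\delta)})$ implies $(\eps,\delta)$-LDP.

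\section{The minimax population risk under privacy and Byzantine failures}\label{sec:main}

Our bounds are expressed through the quantity
\begin{equation}\label{eq:psi}
\Psi=\frac{C}{\sqrt{nm}}
+\underbrace{\frac{C\sqrt d}{\eps m\sqrt n}}_{\text{privacy}}
+\underbrace{\frac{\alpha C}{\sqrt m}+\min\{\sqrt\alpha\,G,\alpha C\}}_{\text{robustness}}
+\underbrace{\frac{\alpha C}{\eps m}}_{\text{both}} .
\end{equation}

\paragraph{Upper bounds.}
The following theorem is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{th:upper}
In the setting of Section~\ref{sec:prelim}, let $\eps>0$ and $m\ge8+4\log_2\log_2(n/f)$. There are $\eps$-LCDP algorithms with the following excess risk under every attack.
\begin{itemize}
\item[(i)] For convex losses, it is $\lesssim\sqrt\Lambda\,D\min\{C,\Psi\}$.
\item[(ii)] If every $\ell(\cdot;z)$ is $\mu$-strongly convex, it is $\lesssim\Lambda\min\{C,\Psi\}^2/\mu$.
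\end{itemize}
The number of messages is bounded by a polynomial in $n$, $m$, $d$ and $1+\eps$.
\end{theorem}

The condition on $m$ is mild: $m\ge28$ suffices for all $n\le2^{32}$. Note that the dimension enters only through the term that is already present without attackers.

The theorem also bounds the generalization error. By convexity and the optimality of $\theta^\star$, every $\hat\theta\in\Theta$ satisfies
$\widehat R_\cH(\hat\theta)\ge\widehat R_\cH(\theta^\star)-D\|\nabla\widehat R_\cH(\theta^\star)-\nabla R_\cH(\theta^\star)\|$.
The expectation of this norm is at most $C/\sqrt{(n-f)m}$. Hence the algorithm in (i) satisfies
\[
\E\big[R_\cH(\hat\theta)-\widehat R_\cH(\hat\theta)\big]\lesssim\sqrt\Lambda\,D\,\Psi .
\]
For homogeneous data, this bound tends to zero as $m$ grows, at every privacy level.

\paragraph{Lower bounds.}
Every term of $\Psi$ is necessary, however much interaction is used. The proof is in Appendix~\ref{app:lower}.

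\begin{theorem}\label{th:lower}
There is a universal constant $c>0$ such that the following holds for all $m,d\ge1$, $1\le f<n/2$, $G\ge0$ and $C,D,\mu,\eps>0$.
\begin{itemize}
\item[(i)] There are a set $\Theta$ of diameter $D$ and a convex quadratic loss, $C$-Lipschitz on $\Theta$, on which every $\eps$-LCDP algorithm has excess risk at least $cD\min\{C,\Psi\}$, for some $\cH$, some distributions satisfying~\eqref{eq:het} and some attack.
\item[(ii)] For a $\mu$-strongly convex quadratic loss, $C$-Lipschitz on a set of diameter $C/\mu$, the same holds with the bound $c\min\{C,\Psi\}^2/\mu$.
\end{itemize}
Both bounds also hold for $(\eps,\delta)$-LDP algorithms when $\eps\le1$ and $\delta\le\eps^2/d$.
\end{theorem}

Under LCDP, the convex bounds differ by a factor $O(\sqrt\Lambda)$. Under $(\eps,\delta)$-LDP, the conversion of Section~\ref{sec:prelim} adds a factor $O(\sqrt{\ln(1/\delta)})$ to the two terms of the upper bound that contain $\eps$.

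\paragraph{When privacy and robustness interact.}
Let $\mathcal M(f,\eps)$ be the minimax excess risk of $\eps$-LCDP algorithms for the worst convex problem of Section~\ref{sec:prelim}. The value $\eps=\infty$ means that no privacy is required.

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{th:upper},
\[
D\min\{C,\Psi\}\lesssim\mathcal M(f,\eps)\lesssim\sqrt\Lambda\,D\min\{C,\Psi\}.
\]
If $\eps\ge m^{-1/2}$ or $f\le\sqrt{nd}$, then
$\mathcal M(f,\eps)\lesssim\sqrt\Lambda\,\big(\mathcal M(0,\eps)+\mathcal M(f,\infty)\big)$.
\end{corollary}

\begin{proof}
The first claim combines the two theorems. In the proof of Theorem~\ref{th:lower}, the first two terms of~\eqref{eq:psi} use no attack, and the robustness terms use no privacy. The last term is at most $\alpha C/\sqrt m$ when $\eps\ge m^{-1/2}$, and at most the privacy term when $f\le\sqrt{nd}$.
\end{proof}

Conversely, if both conditions fail and $G=0$, the last term of $\Psi$ exceeds each of the others by a factor of at least $\min\{1/(\eps\sqrt m),f/\sqrt{nd}\}$. In our units, the weak privacy regime of \cite{source} is $\eps\gtrsim1$, and the transition found there occurs at constant $\eps$. Both lie in the additive regime. The tension seen there in the stability of \texttt{Safe-DGD} is therefore not an obstacle to learning.

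\paragraph{How the rate is attained.}
Robust aggregation meets two difficulties. First, its guarantee is $\sqrt\alpha$ times the spread of the honest messages, and we need a factor $\alpha$. Second, this spread is measured at the current iterate. The attackers influence that iterate and have seen earlier messages, so we cannot assume that the honest gradients concentrate there. They do concentrate at the population minimizer, which does not depend on the data. We therefore design a method that needs the honest gradients to agree \emph{only at the unknown target point}.

Its core is Algorithm~\ref{alg:halve}, which halves the distance to a target $u^\star$. After rescaling, $u^\star$ lies in the unit ball and each honest participant holds a closed $1$-strongly convex function $\Phi_i$. The participant answers a query $\theta$ with a noisy version of
\begin{equation}\label{eq:moreau}
g_i(\theta)=\frac{\theta-\theta^+}{\gamma},\qquad
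\theta^+=\argmin_v\Big\{\Phi_i(v)+\frac{\|v-\theta\|^2}{2\gamma}\Big\},
\end{equation}
the gradient of the Moreau envelope of $\Phi_i$. For $T$ rounds, the parameters are
\begin{equation}\label{eq:params}
b=10^{-5}\nu,\quad \gamma=b\alpha^2,\quad r=b\alpha,\quad \tau=\frac{5b}{\alpha},\quad
\eta=\frac{d\ln(3/r)}{bn},\quad M=\frac{\alpha T}{8n\eta}.
\end{equation}
The \emph{candidates} are the points of an $r$-net $\cU$ of the unit ball, contained in the ball, with $|\cU|\le(3/r)^d$. Each candidate $u$ has a wealth $W(u)$, and an account $a_i(u)$ with each participant $i$.

\begin{algorithm}[ht]
\caption{\texttt{Stop-Loss}, with noise level $s$ and $T$ rounds}\label{alg:halve}
\begin{algorithmic}[1]
\STATE Set $W(u)=1$ and $a_i(u)=0$. Every candidate listens to every participant.
\FOR{$t=1,\dots,T$}
\FOR{$i=1,\dots,n$, one after the other}
\STATE Send to $i$ the $W$-weighted mean $\theta_{t,i}$ of the candidates listening to $i$ ($0$ if there is none).
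\STATE If honest, $i$ draws $\xi_{t,i}\sim\mathcal N(0,I_d)$ and replies $y_{t,i}=g_i(\theta_{t,i})+s\sqrt T\,\xi_{t,i}$, rounded with error at most $b/2$ in norm.
\STATE If $\|y_{t,i}\|>M$, replace $y_{t,i}$ by $0$.
\FORALL{$u\in\cU$ listening to $i$}
\STATE Let $\phi=1+\frac\eta T\ip{y_{t,i}}{\theta_{t,i}-u}$. Multiply $W(u)$ by $\phi$ and add $\frac1\eta\ln\phi$ to $a_i(u)$.
\STATE If $a_i(u)<-\tau$, then $u$ \emph{drops} $i$: it never listens to $i$ again.
\ENDFOR
\ENDFOR
\STATE Candidates that have dropped more than $2f$ participants \emph{retire} and listen to nobody.
\ENDFOR
\RETURN a candidate within distance $1/8$ of more than half of the $nT$ queries ($0$ if there is none).
\end{algorithmic}
\end{algorithm}

A candidate gains wealth when it lies downhill from the query. The choice of the query conserves the total wealth \emph{whatever the reply is}, so no candidate can gain very much. Now consider the candidate nearest to $u^\star$. It gains from honest participants as long as their queries are far from $u^\star$, and its account with each attacker cannot fall much below $-\tau$. Most honest queries must therefore be near $u^\star$. The total damage is about $f\tau$, which is linear in $f$. Retirement keeps the queries of a round close to one another on average, so that the heterogeneous parts of the honest gradients still cancel.

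Repeated halving locates the minimizer of a regularized population risk. We do this $O(\log\log(m/\alpha))$ times, on fresh samples and with growing regularization, to obtain Theorem~\ref{th:upper}.

Several ingredients come from earlier work. The wealth update is the product rule of \cite{prod}, applied to experts that may abstain \cite{sleeping}. Testing each participant through cumulative statistics goes back to Alistarh, Allen-Zhu and Li \cite{alistarh}, whose server keeps a single list of trusted participants. Here every candidate keeps its own list, and the separate queries make this possible. Moreau smoothing was used in private learning in \cite{bassily}. The outer loop is the population-level localization of Asi, Liu and Tian \cite{asi} (see also \cite{fkt,davis}), with a faster schedule.

\section{Optimization error and a fast algorithm}\label{sec:more}

The two results of this section are proved in Appendix~\ref{app:more}.

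\paragraph{Optimization error.}
The dependence on $\alpha$ also improves for the empirical risk.

\begin{theorem}\label{th:erm}
Let $m\ge1$ and let the losses be $\mu$-strongly convex. Fix honest datasets whose empirical risks $\widehat R_i$ satisfy~\eqref{eq:het}. There is an $\eps$-LCDP algorithm, which does not depend on these datasets, such that
\[
\E\widehat R_\cH(\hat\theta)-\min_\Theta\widehat R_\cH\lesssim
\frac1\mu\Big(\frac{\Lambda C^2d}{\eps^2m^2n}+\frac{\Lambda\,\alpha^2C^2}{\eps^2m^2}+\alpha G^2\Big)
\]
under every attack, even if the attackers know the datasets.
\end{theorem}

This is polynomially smaller than~\eqref{eq:trilemma} when $d\ll f\ll n$ and $G\ll C/(\eps m)$. It does not contradict the lower bound of \cite[Theorem~3.1]{trilemma}, which assumes $G\ge1$. Under that assumption, and for $\eps m\ge1$, the middle term of~\eqref{eq:trilemma} is at most the last one. Theorem~\ref{th:erm} shows that the middle term is not a lower bound in the range where it would dominate.

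\paragraph{A constant fraction of attackers.}
The lower bounds of \cite{source} concern $\alpha$ bounded away from zero. In that case an existing aggregation rule is enough, provided that it is applied to local minimizers. The rule CAF \cite[Section~4.2]{caf} runs in polynomial time. For all $y_1,\dots,y_n\in\R^d$ and every set $\cH$ of size $n-f$, it satisfies
\begin{equation}\label{eq:caf}
\|\mathrm{CAF}(y_1,\dots,y_n)-\bar y_\cH\|^2\le\kappa\,\|\Sigma_\cH\|_{\rm sp},\qquad
\kappa=\tfrac{6f}{n-f}\big(1+\tfrac f{n-2f}\big)^2 ,
\end{equation}
where $\bar y_\cH$ and $\Sigma_\cH$ are the empirical mean and covariance of $(y_i)_{i\in\cH}$.

\begin{theorem}\label{th:fast}
Let $m\ge8$ and
\[
\Psi'=\min\{G,C\}+\frac C{\sqrt m}+\frac{C}{\eps m}\Big(\sqrt{\frac dn}+\sqrt\alpha\Big).
\]
There are $\eps$-LCDP algorithms with excess risk $\lesssim D\Psi'$ for convex losses and $\lesssim\Psi'^2/\mu$ for $\mu$-strongly convex losses. They use at most $\lceil\log_2\log_2m\rceil$ synchronous rounds. In each round, every participant solves one strongly convex local problem and sends one vector. The server applies CAF and projects onto $\Theta$.
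\end{theorem}

Since $\Psi'\le\Psi/\alpha$, these algorithms are minimax optimal up to constants when $f=\Theta(n)$.

\section{Conclusion}

We have determined the population risk of locally private and Byzantine-robust convex learning, up to a factor $\sqrt{\log(n/f)}$. The two requirements interact only through the term $\alpha/(\eps m)$, and this term matters only when $\eps<m^{-1/2}$ and $f>\sqrt{nd}$. At usual privacy levels, they can be combined at essentially no extra statistical cost, with no weakening of the threat model.

Some questions remain. We do not know whether a polynomial-time server can attain the rate for small $\alpha$, or whether the factor $\sqrt\Lambda$ can be removed. Our population bounds also leave out very small $m$ and the limit $f/n\to1/2$. The constants in Algorithm~\ref{alg:halve} are chosen for the proof and are not meant for practical use.

\appendix

\section{Supporting lemmas}\label{app:support}

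\begin{lemma}[Sensitivity]\label{lem:sens}
Let $\Phi,\Phi'$ be closed $\lambda$-strongly convex functions with the same domain, on which $\Phi-\Phi'$ is $\Delta$-Lipschitz. Their minimizers are within distance $\Delta/\lambda$, and the corresponding maps~\eqref{eq:moreau} differ by at most $\Delta$ at every point.
\end{lemma}

\begin{proof}
Let $v,v'$ be the minimizers. Adding $\Phi(v')-\Phi(v)\ge\frac\lambda2\|v-v'\|^2$ to the symmetric inequality gives $\lambda\|v-v'\|^2\le\Delta\|v-v'\|$. For the second claim, apply the first to the $(1/\gamma)$-strongly convex objectives in~\eqref{eq:moreau}.
\end{proof}

For a family of vectors $h=(h_i)_{i\in\cH}$, define the norm
\[
\rho(h)=\frac1n\Big\|\sum_{i\in\cH}h_i\Big\|+\frac1n\max_{A\subset\cH,\ |A|\le f}\ \sum_{i\in A}\|h_i\| .
\]

\begin{lemma}[Gradients at a fixed point]\label{lem:sample}
Fix $u\in\Theta$. For $i\in\cH$, let $h_i$ be the average of $\nabla\ell(u;z)-\nabla R_\cH(u)$ over $m'$ fresh samples from $p_i$. Then
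\[
\big(\E\rho(h)^2\big)^{1/2}\lesssim\min\{\sqrt\alpha\,G,\alpha C\}+\frac C{\sqrt{nm'}}+\alpha C\sqrt{\frac\Lambda{m'}} .
\]
\end{lemma}

\begin{proof}
Write $h_i=\bar h_i+\zeta_i$ with $\bar h_i=\nabla R_i(u)-\nabla R_\cH(u)$. The $\bar h_i$ sum to zero and have norm at most $2C$. With~\eqref{eq:het} and Cauchy--Schwarz, this gives $\rho(\bar h)\le\min\{\sqrt\alpha\,G,2\alpha C\}$.

The $\zeta_i$ are independent and centered, with $\E\|\zeta_i\|^2\le C^2/m'$. Hence $\E\|\frac1n\sum_i\zeta_i\|^2\le C^2/(nm')$. The bounded differences inequality gives $\Prob(\|\zeta_i\|>C/\sqrt{m'}+t)\le e^{-m't^2/(2C^2)}$. So $\E\exp(\|\zeta_i\|^2/v)\le e$ for some $v\lesssim C^2/m'$. Let $S$ be the average of the $f$ largest values of $\|\zeta_i\|^2$. By Jensen's inequality, used twice,
\[
e^{\E S/v}\le\E e^{S/v}\le\frac1f\sum_{i\in\cH}\E e^{\|\zeta_i\|^2/v}\le\frac{en}f .
\]
Thus $\E S\le v\Lambda$. The second part of $\rho(\zeta)$ is at most $\alpha\sqrt S$, which completes the proof.
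\end{proof}

\begin{lemma}[Localization]\label{lem:local}
Let $F$ be convex and $C$-Lipschitz on $\Theta$, with a minimizer $u_0$. Let $\err,D_0>0$, and let the integer $K\ge1$ satisfy $2^{2^K}\ge C/\err$. Given random points $\theta_0,\dots,\theta_K\in\Theta$, define for $1\le k\le K$
\[
\lambda_k=\frac{\err}{D_0}\,8^k\,2^{2^k},\qquad
u_k=\argmin_{u\in\Theta}\Big\{F(u)+\frac{\lambda_k}2\|u-\theta_{k-1}\|^2\Big\}.
\]
Suppose that $\E\|\theta_0-u_0\|^2\lesssim D_0^2$ and that $\E\|\theta_k-u_k\|^2\lesssim4^k\err^2/\lambda_k^2$ for $1\le k\le K$. Then $\E F(\theta_K)-F(u_0)\lesssim\err D_0$.
\end{lemma}

\begin{proof}
The definition of $u_{k+1}$ gives $F(u_{k+1})\le F(u_k)+\frac{\lambda_{k+1}}2\|u_k-\theta_k\|^2$ for $0\le k<K$. Also $F(\theta_K)\le F(u_K)+C\|\theta_K-u_K\|$. Since $\lambda_{k+1}/\lambda_k^2=8^{1-k}D_0/\err$, summing yields
\[
\E F(\theta_K)-F(u_0)\lesssim\lambda_1D_0^2+\err D_0\sum_{k\ge1}4^k8^{1-k}+\frac{2^KC\err}{\lambda_K}\lesssim\err D_0 .\qedhere
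\]
\end{proof}

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

\subsection{Halving the distance}

\begin{lemma}\label{lem:halve}
Let the functions $\Phi_i$, $i\in\cH$, be closed and $1$-strongly convex. Let $\|u^\star\|\le1$, $h_i\in\partial\Phi_i(u^\star)$ and $x\ge1$. Assume that
\begin{equation}\label{eq:hyp}
\rho(h)\le b^2,\qquad s\sqrt\Lambda\,\big(\sqrt{d/n}+\alpha\big)\le b^2/x .
\end{equation}
There is $T$, polynomial in $n,d,x$ and independent of the $\Phi_i$ and $u^\star$, with the following property. Under every attack, the output of Algorithm~\ref{alg:halve} is within distance $1/2$ of $u^\star$ with probability at least $1-3e^{-x^2}$. The attackers may know the functions $\Phi_i$.
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal N(0,I_d)$. Choose $T$ such that
\begin{equation}\label{eq:T}
\frac3\gamma\le\frac M2,\qquad\frac{72\eta}{\gamma^2T}\le\frac b2,\qquad
nT\,\Prob\Big(s\sqrt T\|\xi\|>\frac M2\Big)+n\,\Prob(\chi^2_T>2T)\le e^{-x^2}.
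\end{equation}
Since $M$ is proportional to $T$ and $s\le n$, Gaussian tail bounds show that a polynomial $T$ suffices.

All candidates and queries lie in the unit ball. Every factor $\phi$ in the algorithm therefore satisfies $|\phi-1|\le2\eta M/T=\alpha/(4n)$. It follows that
\begin{equation}\label{eq:step}
|\ln\phi|\le\frac\alpha{2n},\qquad\frac{|\ln\phi|}\eta\le b,\qquad\ln\phi\ge(\phi-1)-(\phi-1)^2 .
\end{equation}
Fix $u^\circ\in\cU$ with $\|u^\circ-u^\star\|\le r$, and put $e_{t,i}=\theta_{t,i}-u^\circ$, so that $\|e_{t,i}\|\le2$. Let $w_{t,i}\in\{0,1\}$ indicate whether $u^\circ$ listens to $i$ when $\theta_{t,i}$ is sent. Define the set of \emph{good} participants
\[
\cG=\{i\in\cH:\|h_i\|\le b/\alpha\}.
\]
By~\eqref{eq:hyp}, $\min\{|\cH\setminus\cG|,f\}\cdot b/\alpha\le nb^2$. Hence $|\cH\setminus\cG|\le bf$.

\medskip\noindent\emph{Step 1: the gain from a good participant.}
Let $i\in\cG$ and $\|\theta\|\le1$. Let $\theta^+$ be as in~\eqref{eq:moreau}, and set $q=g_i(\theta)-h_i$ and $v=\gamma h_i+u^\star-u^\circ$. Then
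\[
\theta-u^\circ=(\theta^+-u^\star)+\gamma q+v .
\]
Since $g_i(\theta)\in\partial\Phi_i(\theta^+)$, strong convexity gives $\ip q{\theta^+-u^\star}\ge\|\theta^+-u^\star\|^2$. Using $\gamma\le1/2$, we get
\begin{align*}
\ip q{\theta-u^\circ}
&\ge\|\theta^+-u^\star\|^2+\frac\gamma2\|q\|^2-\frac{\|v\|^2}{2\gamma}\\
&\ge\|\theta^+-u^\star\|^2+\|\gamma q\|^2+\|v\|^2-\frac{\|v\|^2}\gamma
\ \ge\ \frac13\|\theta-u^\circ\|^2-\frac{\|v\|^2}\gamma .
\end{align*}
Here $\|v\|\le b\alpha(1+b)$, so $\|v\|^2/\gamma\le2b$. Moreover, $g_i$ is $(1/\gamma)$-Lipschitz and $g_i(u^\star+\gamma h_i)=h_i$. This gives $\|g_i(\theta)\|\le2/\gamma+2b/\alpha$.

Write the rounded reply of $i$ as $\hat g_{t,i}+s\sqrt T\xi_{t,i}$, where $\|\hat g_{t,i}-g_i(\theta_{t,i})\|\le b/2$. We have shown that
\begin{equation}\label{eq:onepoint}
\ip{\hat g_{t,i}}{e_{t,i}}\ge\tfrac13\|e_{t,i}\|^2+\ip{h_i}{e_{t,i}}-3b,\qquad\|\hat g_{t,i}\|\le3/\gamma .
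\end{equation}

\noindent\emph{Step 2: the noise.}
For $i\in\cG$, let
\[
N_i(t)=\frac s{\sqrt T}\sum_{t'\le t}w_{t',i}\ip{\xi_{t',i}}{e_{t',i}} .
\]
Both $w_{t,i}$ and $e_{t,i}$ are determined before $\xi_{t,i}$ is drawn. We claim that each of the following events fails with probability at most $e^{-x^2}$.
\begin{itemize}
\item[(a)] For every $i\in\cG$, no reply is replaced by $0$, and $\sum_t\ip{\xi_{t,i}}{e_{t,i}}^2\le8T$.
\item[(b)] At most $bf$ indices $i\in\cG$ satisfy $\min_tN_i(t)<-b/\alpha$.
\item[(c)] $\sum_{i\in\cG}N_i(T)\ge-bn$.
\end{itemize}
For (a), the components of the $\xi_{t,i}$ along the directions of the $e_{t,i}$ are independent standard Gaussians (use a fixed direction when $e_{t,i}=0$). The claim follows from~\eqref{eq:T} and~\eqref{eq:onepoint}.

For (b), $N_i$ is a martingale with conditionally Gaussian increments of variance at most $4s^2/T$. The exponential maximal inequality bounds the probability that it ever falls below $-b/\alpha$ by $\exp(-b^2/(8\alpha^2s^2))$. By Markov's inequality and~\eqref{eq:hyp}, event (b) fails with probability at most
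\[
\frac1{b\alpha}\exp\Big(-\frac{\Lambda x^2}{8b^2}\Big)\le e^{-x^2}.
\]

For (c), order all the increments by time. Their variances sum to at most $4ns^2$. The failure probability is thus at most $\exp(-b^2n/(8s^2))\le e^{-x^2}$, because $s^2/n\le b^4/x^2$.

We assume (a), (b) and (c) from now on. The rest of the proof is deterministic.

\medskip\noindent\emph{Step 3: $u^\circ$ keeps listening.}
Since $\ln(3/r)\le\Lambda\ln(3/b)$, assumption~\eqref{eq:hyp} gives $\eta s^2\le b^3\ln(3/b)\le b/32$. For $i\in\cG$, we deduce from (a), \eqref{eq:T} and~\eqref{eq:onepoint} that
\[
\frac\eta{T^2}\sum_t\ip{y_{t,i}}{e_{t,i}}^2\le\frac{72\eta}{\gamma^2T}+16\eta s^2\le b .
\]
By~\eqref{eq:step} and~\eqref{eq:onepoint}, the account of $u^\circ$ with $i\in\cG$ after round $t$ therefore satisfies
\begin{equation}\label{eq:account}
a_i(u^\circ)\ge\frac1T\sum_{t'\le t}w_{t',i}\Big(\frac13\|e_{t',i}\|^2+\ip{h_i}{e_{t',i}}\Big)+N_i(t)-4b .
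\end{equation}
If $N_i(t)\ge-b/\alpha$, the right side is at least $-3b/\alpha-4b\ge-\tau$. By (b), $u^\circ$ drops at most $bf$ good participants. It drops at most $f+2bf\le2f$ participants in total, so it never retires. Hence $u^\circ$ listens throughout to at least $|\cH|-2bf$ good participants.

\medskip\noindent\emph{Step 4: the heterogeneity cancels.}
Fix a round $t$ and let $L=\{i\in\cG:w_{t,i}=1\}$. We show that
\begin{equation}\label{eq:cancel}
\Big|\sum_{i\in L}\ip{h_i}{e_{t,i}}\Big|\le8n\rho(h)\le bn .
\end{equation}
Let $\pi$ be the distribution proportional to $W$ on the non-retired candidates at the start of the round, and let $\bar\theta$ be its mean. Let $\beta_i$ be the $\pi$-mass of the candidates that have already dropped $i$. The retirement rule ensures that $\sum_i\beta_i\le2f$.

Take $i\in L$. The set of candidates listening to $i$ is nonempty, and it does not change between the start of the round and the query to $i$. Conditioning $\pi$ on this set moves it by $\beta_i$ in total variation. By~\eqref{eq:step}, each wealth changes within the round by a factor in $[e^{-\alpha/2},e^{\alpha/2}]$. This moves the conditioned distribution by at most $1-e^{-\alpha}\le\alpha$. The unit ball has diameter $2$, so
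\[
\delta_i:=\tfrac12\|\theta_{t,i}-\bar\theta\|\le\min\{1,\beta_i+\alpha\},\qquad\sum_{i\in L}\delta_i\le3f .
\]
The weights $\delta_i/3$ lie in $[0,1]$ and sum to at most $f$. Thus $\sum_{i\in L}(\delta_i/3)\|h_i\|$ is at most the sum of the $f$ largest norms $\|h_i\|$, and
\[
\Big|\sum_{i\in L}\ip{h_i}{\theta_{t,i}-\bar\theta}\Big|\le6n\rho(h).
\]
By Step 3, $|\cH\setminus L|\le f$, so $\|\sum_{i\in L}h_i\|\le n\rho(h)$. Therefore $|\sum_{i\in L}\ip{h_i}{\bar\theta-u^\circ}|\le2n\rho(h)$. Adding the two bounds proves~\eqref{eq:cancel}.

\medskip\noindent\emph{Step 5: conservation of wealth.}
By the choice of the query, $\sum_uW(u)(\theta_{t,i}-u)=0$, where the sum runs over the candidates listening to $i$. So no reply changes the total wealth, which stays equal to $|\cU|$. All wealths are positive, and $W(u^\circ)=\exp(\eta\sum_ia_i(u^\circ))$. At the end of the run we therefore have
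\[
\sum_{i=1}^na_i(u^\circ)\le\frac{\ln|\cU|}\eta\le bn .
\]
An account is frozen as soon as it falls below $-\tau$. By~\eqref{eq:step}, every account is thus at least $-\tau-b\ge-6b/\alpha$. At most $2f$ participants are not good, so $\sum_{i\in\cG}a_i(u^\circ)\le13bn$. Now sum~\eqref{eq:account} over $\cG$ at $t=T$, and use (c) and~\eqref{eq:cancel}:
\[
\frac1{3T}\sum_{t}\sum_{i\in\cG}w_{t,i}\|e_{t,i}\|^2\le13bn+bn+bn+4bn=19bn .
\]
By Step 3, at least $(1-\alpha-b)nT$ pairs $(t,i)$ have $i\in\cG$ and $w_{t,i}=1$. At most $64\cdot57\,bnT=3648\,bnT$ of them have $\|e_{t,i}\|>1/8$. Since $1/2-\alpha\ge\nu/6>3649\,b$, more than half of all the queries are within $1/8$ of $u^\circ$.

The algorithm therefore returns a candidate with the same property. Two majorities share a query, so the output is within $1/4$ of $u^\circ$. It is then within $1/4+r\le1/2$ of $u^\star$.
\end{proof}

\subsection{Locating a point}

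\begin{proposition}\label{prop:locate}
Let each honest participant hold a closed $\lambda$-strongly convex function $\Phi_i$ with domain $\Theta$. Suppose that replacing one sample changes $\Phi_i$ by a $\Delta$-Lipschitz function. Let $u^\star\in\Theta$ lie within $2C/\lambda$ of a known point, and let $h_i\in\partial\Phi_i(u^\star)$. For every $\eps'>0$, there is an $\eps'$-LCDP algorithm whose output $\theta\in\Theta$ satisfies, conditionally on the data and under every attack,
\[
\E\|\theta-u^\star\|^2\lesssim\frac{\rho(h)^2+\err_0^2}{\lambda^2},\qquad
\err_0=\frac{\Delta\sqrt\Lambda}{\eps'}\Big(\sqrt{\frac dn}+\alpha\Big).
\]
\end{proposition}

\begin{proof}
Let $\varrho_j=2^{j+1}\err_0/(b^2\lambda)$ for $j\ge0$, and let $J\ge1$ be the least index with $\varrho_J\ge2C/\lambda$. Let $c_J$ be the known point. For $j=J,\dots,1$, run Algorithm~\ref{alg:halve} on the $1$-strongly convex functions
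\[
v\mapsto\frac{\Phi_i(c_j+\varrho_jv)}{\lambda\varrho_j^2},\qquad\text{with}\qquad
s=\frac{2j\Delta}{\eps'\lambda\varrho_j},\qquad x=x_j=\frac{2^j}j .
\]
If it returns $v$, set $c_{j-1}=c_j+\varrho_jv$. Output the projection of $c_0$ onto $\Theta$.

\emph{Privacy.} The noise levels and the numbers of rounds are fixed in advance. By Lemma~\ref{lem:sens}, every reply in run $j$ has sensitivity $\Delta/(\lambda\varrho_j)$, whatever center and query the server sends. The $T$ replies of that run have noise $s\sqrt T$, so together they have level $\eps'/(2j)$. The squares of these levels sum to less than $\eps'^2$.

\emph{Accuracy.} Let $j^*$ be the largest $j$ with $\|c_{j-1}-u^\star\|>\varrho_{j-1}$, and let $j^*=0$ if there is none. Then $\|c_{j^*}-u^\star\|\le\varrho_{j^*}$. Run $j$ moves the center by at most $\varrho_j$, so $\|c_0-u^\star\|\le3\varrho_{j^*}$.

In run $j$ the rescaled subgradients are $h_i/(\lambda\varrho_j)$, and the second condition in~\eqref{eq:hyp} holds with equality. For every $j\ge1$ with $\varrho_j\ge\rho(h)/(b^2\lambda)$, Lemma~\ref{lem:halve}, applied conditionally on the earlier runs, gives $\Prob(j^*=j)\le3e^{-x_j^2}$. Hence
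\[
\E\varrho_{j^*}^2\le\varrho_0^2+\frac{\rho(h)^2}{b^4\lambda^2}+3\varrho_0^2\sum_{j\ge1}4^je^{-4^j/j^2}\lesssim\frac{\rho(h)^2+\err_0^2}{\lambda^2}.
\]
The projection does not increase the distance to $u^\star$.
\end{proof}

\subsection{From distance to population risk}\label{app:stages}

Let $\err=\sqrt\Lambda\,\Psi$ and $K=\lceil\log_2\log_2(\sqrt m/\alpha)\rceil\ge1$. Since $\err\ge\alpha C/\sqrt m$, we have $2^{2^K}\ge C/\err$. The assumption on $m$ gives
\[
2K+2\le\big(4+2\log_2\log_2(n/f)\big)+2\log_2\big(1+\tfrac12\log_2m\big)\le\frac m2+\frac m2 .
\]
Each participant can therefore form disjoint batches of sizes $m_k=\lceil m/2^{k+2}\rceil$ for $k=0,\dots,K$. Let $\widehat R_{i,k}$ be its empirical risk on batch $k$. We use the notation of Lemma~\ref{lem:local} with $F=R_\cH$ and $u_0=\theta^\star$. The starting point $\theta_0$ and the scale $D_0$ are specified below.

In stage $k=1,\dots,K$, we obtain $\theta_k$ from Proposition~\ref{prop:locate}, with $\lambda=\lambda_k$, $\eps'=\eps$, $\Delta=2C/m_k$, target $u^\star=u_k$, and
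\begin{equation}\label{eq:Phi}
\Phi_i(u)=\widehat R_{i,k}(u)+\frac{\lambda_k}2\|u-\theta_{k-1}\|^2\quad(u\in\Theta),\qquad\Phi_i=+\infty\text{ outside }\Theta .
\end{equation}
By the optimality of $u_k$, the vector $-\nabla R_\cH(u_k)-\lambda_k(u_k-\theta_{k-1})$ lies in the normal cone of $\Theta$ at $u_k$. This implies $\|u_k-\theta_{k-1}\|\le C/\lambda_k$, and also
\begin{equation}\label{eq:h}
h_i:=\nabla\widehat R_{i,k}(u_k)-\nabla R_\cH(u_k)\in\partial\Phi_i(u_k).
\end{equation}
No message sent before stage $k$ depends on batch $k$. So $u_k$ is independent of that batch, and Lemma~\ref{lem:sample} applies conditionally on the past. Together with Proposition~\ref{prop:locate} and $m_k\ge m/2^{k+2}$, it gives
\[
\E\|\theta_k-u_k\|^2\lesssim4^k\err^2/\lambda_k^2 .
\]

\emph{Convex case.} Take any $\theta_0\in\Theta$ and $D_0=D$. Lemma~\ref{lem:local} shows that the excess risk of $\theta_K$ is $\lesssim\err D$. It is also at most $CD$.

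\emph{Strongly convex case.} Add a stage $0$ on batch $0$, with $\lambda=\mu$, target $\theta^\star$, and no quadratic term in~\eqref{eq:Phi}. Strong convexity and the gradient bound force $\Theta$ to have diameter at most $2C/\mu$, so this stage can start anywhere in $\Theta$. The argument above gives $\E\|\theta_0-\theta^\star\|^2\lesssim\err^2/\mu^2$. Lemma~\ref{lem:local} with $D_0=\err/\mu$ then shows that the excess risk is $\lesssim\err^2/\mu$. It is also at most $2C^2/\mu$.

Each sample is used in only one stage, and each stage is $\eps$-LCDP for every choice of the centers. The whole algorithm is therefore $\eps$-LCDP. Finally, in each stage $x_j\le2^J\lesssim1+C/\err_0\lesssim1+\eps m\sqrt n$, so the number of messages is polynomial. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

\subsection{Reduction to mean estimation}

Let the samples lie in the unit ball of $\R^d$. Write $z_i=\E_{p_i}z$, and let $\bar z$ be the average of the $z_i$ over $\cH$. Call $a\in(0,1]$ \emph{hard} if every algorithm with the stated privacy guarantee has mean squared error at least $c_0a^2$ for estimating $\bar z$, under some attack and on some instance with
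\begin{equation}\label{eq:class}
\|\bar z\|\le a,\qquad\frac{C^2}4\cdot\frac1{|\cH|}\sum_{i\in\cH}\|z_i-\bar z\|^2\le G^2 .
\end{equation}
Here $c_0>0$ is a universal constant. We will show that the following three numbers are hard (the third is omitted when $G=0$):
\begin{gather*}
a_1=\min\Big\{1,\max\Big(\frac1{\sqrt{nm}},\frac{\sqrt d}{\eps m\sqrt n}\Big)\Big\},\qquad
a_2=\min\Big\{\frac12,\frac\alpha8\max\Big(\frac1{\sqrt m},\frac1{\eps m}\Big)\Big\},\\
a_3=\frac f{n-f}\min\Big\{1,\frac G{C\sqrt\alpha}\Big\}.
\end{gather*}
Their maximum $a$ is at least a universal constant times $\min\{1,\Psi/C\}$.

To deduce the theorem, take $\ell(\theta;z)=\frac\lambda2\|\theta\|^2-\frac C2\ip\theta z$. For (i), let $\lambda=Ca/D$ and let $\Theta$ be the centered ball of radius $D/2$. For (ii), let $\lambda=\mu$ and let the radius be $C/(2\mu)$. In both cases the loss is $C$-Lipschitz on $\Theta$. Condition~\eqref{eq:class} implies~\eqref{eq:het} and $\theta^\star=C\bar z/(2\lambda)\in\Theta$. The excess risk then equals
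\[
\frac{C^2}{8\lambda}\,\E\Big\|\frac{2\lambda}C\hat\theta-\bar z\Big\|^2 ,
\]
which is at least $c_0C^2a^2/(8\lambda)$ on some instance. This proves (i) and (ii).

\subsection{Sampling and privacy: $a_1$ is hard}

We use the van Trees inequality, as in \cite{cai}. Let $a=a_1$ and $\omega\in[-a/2,a/2]^d$. A sample is $X/\sqrt d$, where $X\in\{\pm1\}^d$ has independent coordinates and mean $\omega$. All $n$ participants run the honest program on such samples, so no attack takes place. Let $Z$ be the full transcript. From the viewpoint of one participant, the server and the others form a querying strategy. Hence $Z$ is private with respect to each sample.

\emph{One sample.} Fix a sample $X$ and let $\varphi=\E[X-\omega\mid Z]$. We claim that
\begin{equation}\label{eq:phi}
\|\varphi\|_{L^2}:=(\E\|\varphi\|^2)^{1/2}\le5\eps .
\end{equation}
Under LCDP, convexity of the KL divergence gives $I(X;Z)\le\eps^2/2$. The law of $X$ is a product, so the KL divergence of the posterior from it is at least the sum of the coordinatewise divergences. By Pinsker's inequality, this sum is at least $\|\varphi\|^2/2$. Thus $\E\|\varphi\|^2\le\eps^2$.

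Under $(\eps,\delta)$-LDP, let $P$ be the mass function of $(X,Z)$, and $Q$ the product of its marginals. They satisfy the $(\eps,\delta)$ inequality in both directions. Let $\tilde P$ be $P$ clipped pointwise to $[e^{-\eps}Q,e^\eps Q]$, so that $|\tilde P-Q|\le2\eps Q$. We have $(P-\tilde P)_+\le P$ and $(\tilde P-P)_+\le Q$, and both of these positive parts have mass at most $\delta$. By Cauchy--Schwarz, every bounded $Y$ satisfies
\[
|\E_PY-\E_QY|\le(2\eps+\sqrt\delta)\,(\E_QY^2)^{1/2}+\sqrt\delta\,(\E_PY^2)^{1/2}.
\]
Take $Y=\ip\varphi{X-\omega}$. Then $\E_PY=\|\varphi\|_{L^2}^2$ and $\E_QY=0$. Also $\E_QY^2\le\|\varphi\|_{L^2}^2$ and $\E_PY^2\le4d\|\varphi\|_{L^2}^2$. Since $\delta\le\eps^2/d$, this gives~\eqref{eq:phi}.

\emph{All samples.} Let $S_i$ be the sum of $X-\omega$ over the samples of participant $i$, and let $V_i=\E[S_i\mid Z]$. Jensen's inequality and~\eqref{eq:phi} give
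\[
\E\|V_i\|^2\le\min\{md,\,25\eps^2m^2\}.
\]
Given the datasets, the probability of a partial transcript is a product of one factor for the server and one for each participant. The posterior of the $i$-th dataset therefore changes only when $i$ replies. So the $V_i$ are the final values of centered martingales, no two of which move at the same step. They are thus orthogonal.

The score of $Z$ is the conditional expectation of the score of the data. Its $k$-th coordinate is $\sum_iV_{i,k}/(1-\omega_k^2)$. Hence the Fisher information $\mathcal I(\omega)$ of $Z$ satisfies
\[
\tr\mathcal I(\omega)\le\tfrac{16}9\,n\min\{md,25\eps^2m^2\}\le45\,d/a^2 .
\]
Give $\omega$ the prior density $\prod_k\frac2a\cos^2(\pi\omega_k/a)$, whose Fisher information has trace $4\pi^2d/a^2$. The likelihood is polynomial in $\omega$, so the van Trees inequality \cite{gill} applies. For every estimator,
\[
\E\|\hat\omega-\omega\|^2\ge\frac{d^2}{\E\tr\mathcal I(\omega)+4\pi^2d/a^2}\ge\frac{d\,a^2}{45+4\pi^2}.
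\]
Since $\bar z=\omega/\sqrt d$, the number $a_1$ is hard.

\subsection{Manipulation: $a_2$ is hard}

We need an interactive version of the two-point arguments of \cite{cgr,cheu}. A \emph{history} $\mathsf h$ is a sequence of at most $N$ pairs $(q,y)$, each made of a query and a reply. A \emph{responder} is a nonnegative function $P$ on histories with $P(\emptyset)=1$ and
\[
\sum_yP(\mathsf h,q,y)=P(\mathsf h)
\]
for every query $q$ and every history $\mathsf h$ of length less than $N$. The value $P(\mathsf h)$ is the probability of the replies in $\mathsf h$ given its queries. Every randomized program defines a responder, and every responder can be played by sampling from the ratios $P(\mathsf h,q,y)/P(\mathsf h)$. The next lemma is a form of the coupling theorem of Lanzenberger and Maurer \cite{lanzenberger}. We include a proof.

\begin{lemma}\label{lem:couple}
Let $\beta\in(0,1)$. Suppose that, for every deterministic querying strategy, the conversations with the responders $P_+$ and $P_-$ are within total variation distance $\beta$. Then there are responders $P_+'$ and $P_-'$ such that $P_++\beta P_+'=P_-+\beta P_-'$.
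\end{lemma}

\begin{proof}
Set $V=\min\{P_+,P_-\}$ on histories of length $N$, and $V(\mathsf h)=\inf_q\sum_yV(\mathsf h,q,y)$ on shorter ones. Backward induction shows that $V\le\min\{P_+,P_-\}$ everywhere. It also shows that $V(\emptyset)$ is the infimum, over deterministic strategies, of the sum of $\min\{P_+,P_-\}$ over the complete histories consistent with the strategy. Each such sum is one minus a total variation distance, so $V(\emptyset)\ge1-\beta$.

Define $Q(\emptyset)=1-\beta$ and, with the convention $0/0=0$,
\[
Q(\mathsf h,q,y)=Q(\mathsf h)\,\frac{V(\mathsf h,q,y)}{\sum_{y'}V(\mathsf h,q,y')}.
\]
The denominator is at least $V(\mathsf h)$. Forward induction therefore gives $Q\le V$ and $\sum_yQ(\mathsf h,q,y)=Q(\mathsf h)$. It follows that $P_\pm'=(P_\mp-Q)/\beta$ are responders. Both sides of the claimed identity equal $P_++P_--Q$.
\end{proof}

Let $a=a_2$ and $\beta=\alpha/4$. Fix a unit vector $\mathbf e$, and let $p_\pm$ be the distribution on $\{\mathbf e,-\mathbf e\}$ with mean $\pm a\mathbf e$. In world $\pm$, all honest distributions equal $p_\pm$. Fix a participant, and let $P_\pm$ be the responder obtained by running its program on $m$ samples from $p_\pm$. We bound the distance between the two conversations in two ways.

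First, $\mathrm{KL}(p_+\|p_-)\le4a^2$. By Pinsker's inequality the distance is at most $2a\sqrt m$, with or without privacy. Second, the two datasets can be coupled so that they differ in $am$ samples on average. Under either privacy notion, changing one sample moves the conversation by at most $2\eps$ in total variation. The distance is thus at most $2a\eps m$. By the choice of $a$, the smaller of the two bounds is at most $\beta$, and Lemma~\ref{lem:couple} applies.

Mark each participant independently with probability $\beta/(1+\beta)$. In world $\pm$, let every marked participant play its responder $P_\pm'$. Each participant then behaves as $(P_\pm+\beta P_\pm')/(1+\beta)$, independently of the others. The output therefore has the same law in the two worlds.

By Markov's inequality, more than $f$ participants are marked with probability at most $1/4$. In that event, we cancel all the marks. We then complete the marked set to $f$ Byzantine participants by adding some that imitate honest ones. This is a legal randomized attack, and the two laws of the output are within total variation distance $1/2$. The two targets are $2a$ apart. In one of the worlds, the error is thus at least $a$ with probability at least $1/4$. Fixing the worst realization of the marks shows that $a_2$ is hard.

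\subsection{Heterogeneity: $a_3$ is hard}

This is the argument of \cite{karimireddy}, with bounded samples. Let $t=\min\{1,G/(C\sqrt\alpha)\}$. The first $n-f$ participants run the honest program on samples equal to $0$. The last $f$ run it on samples equal to $t\mathbf e$.

If $\cH$ consists of the first $n-f$ participants, then $\bar z=0$. If it consists of the last $n-f$, then $\bar z=a_3\mathbf e$, and the heterogeneity in~\eqref{eq:class} is at most $\frac{C^2}4t^2\frac f{n-f}\le G^2$. The output has the same law in both cases. In one of them, its mean squared error is at least $a_3^2/4$. This completes the proof of Theorem~\ref{th:lower}. \qed

\section{Deferred proofs from Section~\ref{sec:more}}\label{app:more}

\subsection{Proof of Theorem~\ref{th:erm}}

Let
\[
\err=\frac{C\sqrt\Lambda}{\eps m}\Big(\sqrt{\frac dn}+\alpha\Big)+\sqrt\alpha\,G ,
\]
and take $K\ge1$ with $2^{2^K}\ge C/\err$. Run the stages $k=0,\dots,K$ of Appendix~\ref{app:stages} with $F=\widehat R_\cH$ and $D_0=\err/\mu$. This time, use the whole dataset in every stage, with $\Delta=2C/m$ and $\eps'=\eps/2^{k+1}$. By composition, the algorithm is $\eps$-LCDP.

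The subgradients~\eqref{eq:h} become $h_i=\nabla\widehat R_i(u_k)-\nabla\widehat R_\cH(u_k)$. They sum to zero, and $\rho(h)\le\sqrt\alpha\,G$ wherever $u_k$ lies. No independence is needed. With $\lambda_0=\mu$, Proposition~\ref{prop:locate} gives $\E\|\theta_k-u_k\|^2\lesssim4^k\err^2/\lambda_k^2$ for all $k\ge0$. By Lemma~\ref{lem:local}, the optimization error is $\lesssim\err^2/\mu$. \qed

\subsection{Proof of Theorem~\ref{th:fast}}

Let $\err=\Psi'$ and $K=\lceil\log_2\log_2m\rceil-1\ge1$. Then $2^{2^K}\ge\sqrt m\ge C/\err$ and $2K+2\le m$. We use the batches, stages and functions $\Phi_i$ of Appendix~\ref{app:stages}, with $\lambda_0=\mu$ in the strongly convex case. We only replace Proposition~\ref{prop:locate} by a single round.

In stage $k$, let $\sigma_k=2C/(\eps m_k)$. Participant $i$ sends
\[
y_i=\argmin\Phi_i+\frac{\sigma_k}{\lambda_k}\,\xi_i,\qquad\xi_i\sim\mathcal N(0,I_d),
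\]
rounded with error at most $\sigma_k/(\lambda_k\sqrt n)$. This is $\eps$-LCDP by Lemma~\ref{lem:sens}. The server lets $\theta_k$ be the projection of $\mathrm{CAF}(y_1,\dots,y_n)$ onto $\Theta$.

By~\eqref{eq:h} and strong convexity, $\|\argmin\Phi_i-u_k\|\le\|h_i\|/\lambda_k$. Hence $\lambda_k(y_i-u_k)=v_i+\sigma_k\xi_i$ with $\|v_i\|\le\|h_i\|+\sigma_k/\sqrt n$. Since $u_k$ is independent of batch $k$,
\[
B:=\frac1{|\cH|}\sum_{i\in\cH}\E\|v_i\|^2\lesssim\min\{G,C\}^2+\frac{C^2}{m_k}+\frac{\sigma_k^2}n .
\]
A $d\times|\cH|$ standard Gaussian matrix has expected squared spectral norm $\lesssim d+n$. Therefore
\[
\lambda_k^2\,\E\|\bar y_\cH-u_k\|^2\lesssim B+\frac{\sigma_k^2d}n,\qquad
\lambda_k^2\,\E\|\Sigma_\cH\|_{\rm sp}\lesssim B+\sigma_k^2\Big(1+\frac dn\Big).
\]
In~\eqref{eq:caf} we have $\kappa\lesssim\alpha$, so
\[
\lambda_k^2\,\E\|\theta_k-u_k\|^2\lesssim B+\sigma_k^2\Big(\frac dn+\alpha\Big)\lesssim4^k\Psi'^2 .
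\]
Lemma~\ref{lem:local} gives both bounds, with $D_0=D$ in the convex case and $D_0=\Psi'/\mu$ in the strongly convex case. There are at most $K+1=\lceil\log_2\log_2m\rceil$ rounds. \qed

\end{document}
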